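# Technical Report: A Riccati Test for Observability with Random Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many random measurements are needed to estimate a compressible initial state of a linear system? Existing bounds are sufficient conditions, mostly derived from the Restricted Isometry Property (RIP). We give a condition that is necessary and sufficient, up to logarithmic factors in the number of Gaussian measurements per sample time and constant factors in the error. A deterministic matrix Riccati equation gives the best worst-case error over the $\ell_1$ ball, in every norm and at every positive noise level, and $\ell_1$-minimization attains this error. With independent measurement matrices, the result holds for every state transition matrix and every set of sample times. With identical measurement matrices, it holds for every normal state transition matrix, and for every diagonalizable one at a further cost polynomial in the eigenvector condition number. A case study treats diffusion on a ring in the compressive regime, observed at $K$ consecutive times with noise level $\eta$. Up to logarithmic factors in the state dimension, a longer observation does not increase the stably recoverable sparsity when the matrices are independent. It multiplies that sparsity by $\min\{K,\log(1/\eta)\}$ when they are identical.

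## I. Introduction

This paper asks when a compressible initial state can be estimated from Gaussian observations, and when no method can estimate it.

### A. Measurement Burdens for General Dynamics

Let $x_k=Ax_{k-1}\in\mathbb R^N$. Suppose that $C_kx_k\in\mathbb R^M$ is recorded, with noise, at the times $\Omega=\{k_1,\dots,k_K\}$. The data are

$$
y=\mathcal O_\Omega x_0+e,\qquad 
\mathcal O_\Omega=\begin{bmatrix}C_{k_1}A^{k_1}\\ \vdots\\ C_{k_K}A^{k_K}\end{bmatrix}.
$$

We call $M$ the number of sensors. Each $C_k$ has independent standard Gaussian entries. We treat both measurement models of Sanandaji, Wakin, and Vincent [1].

- **Independent model.** The matrices $C_k$ are independent, and $A$ is arbitrary. We set $\kappa=1$.
- **Identical model.** All $C_k$ are equal, and $A=VA_0V^{-1}$ with $V$ real and $A_0$ real and normal. We set $\kappa=\|V\|\,\|V^{-1}\|$.

Every real matrix that is diagonalizable over $\mathbb C$ has this form. One can take $\kappa=1$ for normal $A$, which includes the unitary, scaled unitary, and symmetric matrices of [1].

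For unitary $A$ in the independent model, [1] shows that $MK$ of order $S\log(N/S)$ suffices to recover $S$-sparse states. That paper leaves general dynamics open. It gives no uniform recovery guarantee in the identical model, and its theorems do not cover its diffusion example.

### B. Compressive Sensing and Stable Recovery

Given a bound $\|e\|_2\le\epsilon$, the standard decoder is

$$
\hat x\in\arg\min\{\|x\|_1:\ \|\mathcal O_\Omega x-y\|_2\le\epsilon\}.\tag{1}
$$

A general decoder may be any function of $\mathcal O_\Omega$, $y$, and $\epsilon$. Let $\sigma_S(x)$ be the $\ell_1$ distance from $x$ to the set of $S$-sparse vectors.

**Definition 1.** A decoder is *$(S,\eta)$-stable* if, for all $x_0\in\mathbb R^N$, $\epsilon\ge0$, and $\|e\|_2\le\epsilon$,

$$
\|\hat x-x_0\|_2\le\frac{\sigma_S(x_0)+\epsilon/\eta}{\sqrt S}.
$$

Up to constants, this is the guarantee that the RIP provides. The RIP, however, requires all sparse unit vectors to produce about the same output energy. Damped or unstable dynamics can violate this requirement badly while recovery remains possible.

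### C. Observability from a Riccati Equation

The test proposed here has a simple interpretation. Whatever part of the state remains unresolved acts on the sensors as additional noise. That noise in turn determines what remains unresolved. This loop is a matrix Riccati equation, with one solution for each diagonal prior covariance.

We prove that the ellipsoids defined by these solutions describe the uncertainty left after observation. The lower and upper bounds differ in the number of sensors by five logarithmic factors and by $\kappa^4$. This gap does not depend on the eigenvalues of $A$, the spacing of the sample times, or the noise level.

Section II states the results. Section III proves sufficiency, and Section IV evaluates the test for diffusion. The Appendix contains the converse and the remaining proofs.

### D. Related Work

The closest results are [1] and those of Joseph and Murthy [2], who give sufficient conditions for the RIP of $\mathcal O_\Omega$ with an arbitrary nonzero $A$. Dai and Yüksel [3] treat exactly sparse states without noise. Chaining bounds [4] give sufficient conditions for block diagonal matrices [5] and delay-coordinate maps [6]. Sufficient conditions are also known for space-time samples of graph diffusions [7], identically distributed anisotropic rows [8], and random convolutions [9]. The arguments of [8], [9] also avoid the RIP.

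Necessary and sufficient conditions are known in terms of the *realized* matrix [10], [11]. They do not say how many random sensors are needed to satisfy them, which is the question studied here.

Several ingredients are borrowed. For one fixed prior, our equation is a matrix Dyson equation of the kind used in random matrix theory [12], [13]. Its reading as noise plus residual interference is familiar from Tse and Hanly [14]. The description of the $\ell_1$ ball as a union of ellipsoids underlies reweighted least squares. We also use spectral sparsification [15], [16], Gaussian decoupling, and the classical ghost-sample idea. To our knowledge, the two-sided characterization is new, as is the argument that treats all priors and all states simultaneously.

## II. The Riccati Equation and the Observability Matrix

We write $\|\cdot\|$ for the operator norm of a matrix. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants, and $c,c_1,c_2,\dots$ denote positive absolute constants.

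After a reordering of its rows, $\mathcal O_\Omega$ consists of $M$ independent copies $X_1,\dots,X_M$ of a Gaussian $K\times N$ matrix $X$, one for each sensor. Define

$$
\Phi(Z)=\mathbb E\,XZX^T,\qquad \Phi^*(\Lambda)=\mathbb E\,X^T\Lambda X,\qquad \Gamma_x=\Phi(xx^T).
$$

In the identical model, $\Phi(Z)_{il}=\operatorname{tr}(A^{k_i}Z(A^{k_l})^T)$. In the independent model, the diagonal entries are the same and the others vanish.

Fix a real number $m\ge1$, which serves as a nominal number of sensors, and a noise level $\eta>0$. Let $\Delta$ be the set of probability vectors in $\mathbb R^N$ with positive entries. For $w\in\Delta$, put $D_w=\operatorname{diag}(w)$ and

$$
\mathcal R_w(Z)=\Big[D_w^{-1}+m\,\Phi^*\big((\eta^2I+\Phi(Z))^{-1}\big)\Big]^{-1}.
$$

By Lemma 1 below, the iterates $Z_w^{(0)}=D_w$, $Z_w^{(n+1)}=\mathcal R_w(Z_w^{(n)})$ decrease to a solution $Z_w$ of the **Riccati equation**

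$$
Z_w^{-1}=D_w^{-1}+m\,\Phi^*(\Sigma_w^{-1}),\qquad \Sigma_w=\eta^2I+\Phi(Z_w).\tag{2}
$$

**Definition 2.** The *unobservable body* $\mathcal K$ is the closed unit ball of the norm

$$
\|x\|_\star=\inf_{w\in\Delta}(x^TZ_w^{-1}x)^{1/2}.
$$

The *sparsity capacity* is

$$
S_\star(m,\eta)=\min_{x\ne0}\frac{\|x\|_\star^2}{\|x\|_2^2}=\frac1{\sup_w\|Z_w\|}.
$$

Both objects are deterministic. Our first theorem says that every compressible state which escapes observation lies in a fixed multiple of $\mathcal K$.

**Theorem 1.** In either model, suppose that

$$
M\ge c_1\,\kappa^2m\,\log^2(eK)\log(e\kappa NK).\tag{3}
$$

Then, with probability at least $1-e^{-cM/\kappa^2}$,

$$
\|x\|_\star\le\max\big\{2\|x\|_1,\ \|\mathcal O_\Omega x\|_2/\eta\big\}\qquad\text{for all }x\in\mathbb R^N.
$$

**Proof** See Section III. ∎

The converse concerns the matrix

$$
P_w=(D_w^{-1}+\eta^{-2}\mathcal O_\Omega^T\mathcal O_\Omega)^{-1}.
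$$

This is the error covariance of the Kalman smoother for the prior $\mathcal N(0,D_w)$ and white measurement noise of variance $\eta^2$.

**Theorem 2.** In either model, let $\nu\in(0,1)$ and suppose that

$$
M\log^2(eMNK)\le c_2\,\nu^2m/\kappa^2.\tag{4}
$$

Then, for each $w\in\Delta$ and $\ell\in\mathbb R^N$, we have $\ell^TP_w\ell\ge\frac12\ell^TZ_w\ell$ with probability at least $1-\nu$.

**Proof** See Appendix B. ∎

Together, the two theorems identify the minimax error.

**Corollary 1.** In either model, let $p$ be any seminorm and let $r=\max_{x\in\mathcal K}p(x)$. Consider the worst value of $p(\hat x-x_0)$ over $\|x_0\|_1\le1$ and $\|e\|_2\le\epsilon=\eta$.

1. Under (3), with probability at least $1-e^{-cM/\kappa^2}$, this value is at most $4r$ for the decoder (1).
2. Under (4), with probability at least $1-\nu$, it is at least $r/2$ for every decoder.

**Corollary 2.** In either model, the following hold.

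1. Under (3), with probability at least $1-e^{-cM/\kappa^2}$, the decoder (1) is $(S,\eta)$-stable for every $S\le S_\star(m,\eta)/64$.
2. Under (4), with probability at least $1-\nu$, no decoder is $(S,\eta)$-stable for any $S>16S_\star(m,\eta)$.

**Proof** See Appendix C. ∎

The choice $p(x)=\|A^kx\|_2$ covers estimation of a later state. The choice $p(x)=|\ell^Tx|$ covers a single linear feature. In that case, $r^2$ is the supremum of $\ell^TZ\ell$ over $w\in\Delta$ and $Z\succeq0$ subject to the linear matrix inequality

$$
\begin{bmatrix}I\\ \mathcal A_\Omega\end{bmatrix}Z\begin{bmatrix}I\\ \mathcal A_\Omega\end{bmatrix}^T\preceq
\begin{bmatrix}D_w&0\\0&\frac1m(\eta^2I+\Phi(Z))\otimes I_N\end{bmatrix},\tag{5}
$$

where $\mathcal A_\Omega$ stacks $A^{k_1},\dots,A^{k_K}$. Thus the attainable accuracy of any linear feature can be predicted by a semidefinite program before the sensors are drawn.

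As a check, let $A$ be unitary and put $\mu=\max_j\|\Gamma_{\mathbf e_j}\|$, where $\mathbf e_j$ is the $j$th coordinate vector. Then $\Sigma_w\preceq(\eta^2+\mu)I$ and $\Phi^*(I)=KI$, so $S_\star\ge mK/(\eta^2+\mu)$. In the independent model $\mu=1$, which returns the scaling of [1] with extra logarithms. In the identical model, $\mu$ involves only the Gram matrices of the $N$ impulse trajectories.

In the independent model, the proofs never use that the blocks $A^{k_i}$ are powers of one matrix. They therefore cover time-varying systems. They also cover any matrix with independent centered Gaussian rows in which each of $K$ arbitrary covariances occurs $M$ times.

Some logarithmic gap between (3) and (4) is unavoidable. For $\Omega=\{0\}$ and $\eta=1$ we have $S_\star\ge m/2$, whereas stable recovery requires $M\gtrsim S\log(N/S)$ for large $S$ [17, Ch. 10]. We do not determine the smallest possible gap, nor whether $\kappa$ can be removed. The converse concerns stable recovery and does not exclude identification of exactly sparse states from noiseless data.

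## III. Temporal Filters and the Observability Matrix

A *filter* is a matrix $F\in\mathbb R^{K\times t}$, applied to the record of each sensor as $F^TX_ix$. Its *cost* is

$$
q(F)=\sup_{w\in\Delta}\operatorname{tr}(F^T\Sigma_wF),
$$

the largest amount of noise and interference that it passes. Note that $q(FU)\le\|U\|^2q(F)$, and that on vectors $q$ is the square of a norm.

We show that a cheap filter detects, with very high probability, all states whose filtered output is well conditioned. We then show that a small family of cheap filters serves all relevant states. The filters appear only in the proof, and the decoder does not need them. Throughout, put

$$
H=\log(eK),\qquad L=\log(e\kappa NK),\qquad \rho=\kappa^2mH^2.
$$

We use three standard facts [18], in which $g$ is a standard Gaussian vector.

- **(G1)** If $f$ is $\sigma$-Lipschitz, then $f(g)$ falls more than $u$ below its median with probability at most $e^{-u^2/(2\sigma^2)}$.
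- **(G2)** If $\xi_1,\dots,\xi_n$ are centered Gaussian vectors whose covariances have trace at most $a$ and norm at most $b$, then $\mathbb E\max_j\|\xi_j\|_2\le\sqrt a+\sqrt{2b\log n}$. Independence is not required.
- **(G3)** (Sudakov.) If a set $E$ has Gaussian width $\mathbb E\sup_{z\in E}g^Tz\le W$, then every subset of $E$ has an $r$-net of its own points with log-cardinality $\lesssim W^2/r^2$.

### A. The Unobservable Body

**Lemma 1.**

1. The iterates decrease to a solution $Z_w\succ0$ of (2). If $0\preceq Z\preceq\mathcal R_w(Z)$, then $Z\preceq Z_w$.
2. The maps $w\mapsto Z_w^{(n)}$ and $w\mapsto Z_w$ are concave in the semidefinite order.
3. The function $\|\cdot\|_\star$ is a norm, with dual norm $h(\ell)=\sup_w(\ell^TZ_w\ell)^{1/2}$.
4. With $\psi(x)=\inf_w\operatorname{tr}(\Gamma_x\Sigma_w^{-1})$,

$$
\|x\|_1^2+m\psi(x)\le\|x\|_\star^2\le2\|x\|_1^2+2m\psi(x).\tag{6}
$$

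The next lemma replaces the continuum of priors by $N$ quadratic forms.

**Lemma 2.** Let $Q\succeq0$ and $\beta>\sup_w\operatorname{tr}(QZ_w)$. There are $R_1,\dots,R_N\succeq0$ such that $\operatorname{tr}(QR_j)\le\beta$ for all $j$, and $h(\ell)^2\le\max_j\ell^TR_j\ell$ for all $\ell$.

**Proof of Lemmas 1 and 2** See Appendix A. ∎

### B. Independent and Identical Measurement Matrices

The two models share the following structure.

**Lemma 3.** In either model, there are at most $NK$ matrices $B_j$ of rank at most two, and at most $NK$ vectors $a_i\in\mathbb R^K$, such that $\Phi_0(Z)=\sum_jB_jZB_j^T$ has these properties.

1. $\Phi_0(Z)\preceq\Phi(Z)\preceq\kappa^2\Phi_0(Z)$ for all $Z\succeq0$.
2. Every $\Phi_0(xx^T)$ is a nonnegative combination of the matrices $a_ia_i^T$.

**Proof** In the independent model, take the matrices $\mathbf e_i\mathbf e_j^TA^{k_i}$ and the vectors $a_i=\mathbf e_i$. Then $\Phi_0=\Phi$.

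In the identical model, we may assume that $A_0$ is block diagonal, with scalar blocks and $2\times2$ scaled rotations. We may also assume that the singular values of $V$ lie in $[1,\kappa]$. Let $B_j$ have rows $\mathbf e_j^TA_0^{k_i}V^{-1}$, $i=1,\dots,K$. These rows span at most two dimensions.

For $f\in\mathbb R^K$, put $p_f(z)=\sum_if_iz^{k_i}$. Then

$$
f^T\Phi(Z)f=\|Vp_f(A_0)V^{-1}Z^{1/2}\|_F^2,\qquad f^T\Phi_0(Z)f=\|p_f(A_0)V^{-1}Z^{1/2}\|_F^2,
$$

which proves the first property. If $\lambda_b$ is an eigenvalue of block $b$, then

$$
f^T\Phi_0(xx^T)f=\sum_b|p_f(\lambda_b)|^2\,\|(V^{-1}x)_b\|_2^2.
$$

For the second property, take the $a_i$ to be the nonzero real and imaginary parts of the vectors $(\lambda_b^{k_1},\dots,\lambda_b^{k_K})^T$. ∎

### C. A Single Filter

For $F\in\mathbb R^{K\times t}$, define

$$
\mathcal K_F=\{x\in\mathcal K:\ \tfrac12I\preceq F^T\Gamma_xF\preceq2\kappa^2I\}.
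$$

**Lemma 4.** Suppose that $M\ge L$ and $q(F)L\le c_3Mt^2$. Let $Y$ stack $F^TX_1,\dots,F^TX_M$. With probability at least $1-e^{-cMt/\kappa^2}$,

$$
\|Yx\|_2\ge\sqrt{Mt}/2000\qquad\text{for all }x\in\mathcal K_F.
$$

**Proof** Assume that $\mathcal K_F$ is nonempty. Put $d=Mt$, $\varepsilon=10^{-3}$, and $Q=\Phi^*(FF^T)$, so that $\mathbb E\,Y^TY=MQ$. Since $\operatorname{tr}(QZ_w)\le q(F)$, Lemma 2 applies with $\beta=2q(F)$.

*Two nets.* By (G2), the set $(MQ)^{1/2}\mathcal K$ has Gaussian width

$$
\mathbb E\,h((MQ)^{1/2}g)\le\mathbb E\max_j\|R_j^{1/2}(MQ)^{1/2}g\|_2\lesssim\sqrt{M\beta L}.
$$

For fixed $Y$, the width of $Y\mathcal K$ is likewise $\lesssim\sqrt L\max_j\|YR_j^{1/2}\|_F$. Each $YR_j^{1/2}$ consists of $M$ independent blocks with mean squared Frobenius norm at most $\beta$. Its covariance therefore has trace at most $M\beta$ and norm at most $\beta$. By (G2) and $M\ge L$, the expected width of $Y\mathcal K$ is also $\lesssim\sqrt{M\beta L}$.

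Now $\sqrt{M\beta L}\le\sqrt{2c_3}\,d$. For small enough $c_3$, (G3) and Markov's inequality give two facts.

- (i) There is a deterministic set $\mathcal N\subset\mathcal K_F$ of at most $e^d$ points such that every $x\in\mathcal K_F$ has some $x'\in\mathcal N$ with $\mathbb E\|Y(x-x')\|_2^2\le\varepsilon^2d$.
- (ii) With probability at least $7/8$, the set $Y\mathcal K$ is covered by at most $e^d$ balls of radius $\varepsilon\sqrt d$.

*A ghost sample.* Let $Y'$ be an independent copy of $Y$. Then $Y_1=(Y+Y')/\sqrt2$ and $Y_2=(Y-Y')/\sqrt2$ are also independent copies of $Y$. Define two events:

- $\mathcal E$: some $x\in\mathcal K_F$ has $\|Yx\|_2\le\varepsilon\sqrt d$.
- $\mathcal E'$: some $x\in\mathcal K$ and $x'\in\mathcal N$ have $\|Y_1x'-2Y_1x-Y_2x'\|_2\le5\varepsilon\sqrt d$.

Fix $Y$ for which $\mathcal E$ holds. Take a witness $x$ and its net point $x'$ from (i). With probability at least $3/4$ over $Y'$, we have $\|Y'(x'-x)\|_2\le2\varepsilon\sqrt d$. The identity

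$$
Y_1x'-2Y_1x-Y_2x'=\sqrt2\,\big(Y'(x'-x)-Yx\big)
$$

then shows that $\mathcal E'$ holds. Hence $\mathbb P(\mathcal E')\ge\frac34\mathbb P(\mathcal E)$.

Next fix $Y_1$ satisfying (ii). For $\mathcal E'$ to hold, some $Y_2x'$ with $x'\in\mathcal N$ must fall in one of at most $e^d$ balls of radius $7\varepsilon\sqrt d$, whose centers depend only on $Y_1$ and $x'$. The covariance of $Y_2x'$ is at least $I_d/2$, so its density is at most $\pi^{-d/2}$. A ball of radius $R\sqrt d$ has volume at most $(2\pi eR^2)^{d/2}$. Therefore

$$
\mathbb P(\mathcal E')\le\tfrac18+\big(7e^2\sqrt{2e}\,\varepsilon\big)^d\le\tfrac14,
$$

and $\mathbb P(\mathcal E)\le1/3$.

*Concentration.* The median of $\min_{x\in\mathcal K_F}\|Yx\|_2$ is thus at least $\varepsilon\sqrt d$. For $x\in\mathcal K_F$, the covariance of $Yx$ is at most $2\kappa^2I$. The minimum is therefore a $\sqrt2\kappa$-Lipschitz function of the underlying standard Gaussian variables. Apply (G1) with $u=\varepsilon\sqrt d/2$. ∎

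### D. A Small Family of Filters

We use the following result of Cohen, Nelson, and Woodruff [16, Sec. 4], which extends [15]. Suppose that $\sum_iv_iv_i^T\preceq I$ and $\sum_i\|v_i\|_2^2\le r$, where $r\ge1$. Then there are weights $d_i\ge0$, only $O(r)$ of them nonzero, with $\|\sum_i(d_i-1)v_iv_i^T\|\le1/10$.

**Lemma 5.** Fix $a_1,\dots,a_n\in\mathbb R^k$, a squared norm $\omega$ on $\mathbb R^k$, and numbers $r\ge1$ and $\delta\in(0,1)$. There is a set $\mathcal G$ of symmetric matrices, with $\log|\mathcal G|\lesssim r\log(en/\delta)$, that has the following property.

Let $\Gamma$ be a nonnegative combination of the $a_ia_i^T$. Let $P\succ0$ satisfy $P\succeq\Gamma$, $\operatorname{tr}(P^{-1}\Gamma)\le r$, and $f^TPf\le2\omega(f)$ for all $f$. Then some $\tilde\Gamma\in\mathcal G$ satisfies

$$
-\tfrac1{10}f^TPf-\delta\,\omega(f)\le f^T(\tilde\Gamma-\Gamma)f\le\tfrac1{10}f^TPf\qquad\text{for all }f.
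$$

**Proof** Discard zero vectors, and rescale the others so that $\max_{f\ne0}(a_i^Tf)^2/\omega(f)=1$. Apply the cited result to $P^{-1/2}\Gamma P^{-1/2}$. This gives $\Gamma'=\sum_id_ia_ia_i^T$ with $O(r)$ nonzero terms and $\pm(\Gamma'-\Gamma)\preceq P/10$.

Since $f^T\Gamma'f\le2.2\,\omega(f)$, every weight is at most $3$. Round each weight down to a multiple of $\delta/n$. This lowers the quadratic form by at most $\delta\omega(f)$ and leaves at most $(4n^2/\delta)^{O(r)}$ possible matrices. ∎

**Lemma 6.** There are deterministic families $\mathcal F_t\subset\mathbb R^{K\times t}$, $1\le t\le K$, with these properties.

1. $|\mathcal F_t|\le\exp(c_4\,tmH^2L)$.
2. Each $F\in\mathcal F_t$ has $q(F)\le96\rho t^2$ and $\eta^2\|F\|^2\le48\rho t$.
3. Each $x$ with $\|x\|_\star=1$ and $\|x\|_1\le1/2$ lies in $\mathcal K_F$ for some $F\in\bigcup_t\mathcal F_t$.

**Proof** We construct a filter for each such $x$ and then count the possible outcomes. Put $\Gamma=\Phi_0(xx^T)$. Because $x\in\mathcal K$, we have $f^T\Gamma f\le f^T\Gamma_xf\le q(f)$ for all $f$.

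*Step 1: an ideal filter.* Let $\mathcal S$ be the closed convex hull of $\{\Sigma_w\}$. It is a compact set of positive definite matrices. Let $\Sigma_*$ minimize $\operatorname{tr}(\Gamma\Sigma^{-1})$ over $\mathcal S$, and let $\psi_0$ be the minimum.

By (6), $1/(4m)\le\psi(x)\le1$. By concavity, every convex combination of the matrices $\Sigma_w$ is dominated by a single $\Sigma_w$. With Lemma 3, this gives

$$
\frac1{4\kappa^2m}\le\psi_0\le1.
$$

First-order optimality of $\Sigma_*$ reads

$$
\operatorname{tr}(\Sigma_*^{-1}\Gamma\Sigma_*^{-1}\Sigma)\le\psi_0\qquad\text{for all }\Sigma\in\mathcal S.\tag{7}
$$

Let $\tau_1\ge\dots\ge\tau_K$ be the eigenvalues of $\Sigma_*^{-1/2}\Gamma\Sigma_*^{-1/2}$, with orthonormal eigenvectors $v_i$. They sum to $\psi_0$, and $\sum_{i\le K}1/i\le H$. Hence $s\tau_s\ge\psi_0/H$ for some $s$. Put

$$
\lambda=\frac{\psi_0}{sH^2},\qquad b=4\rho s^2,\qquad \delta=\frac1{40b}.
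$$

Then $\lambda\le\min\{1,\tau_s\}$ and $s/\lambda\le b$.

Let $F_0$ have columns $\tau_i^{-1/2}\Sigma_*^{-1/2}v_i$ for $i\le s$. Then $F_0F_0^T\preceq\tau_s^{-2}\Sigma_*^{-1}\Gamma\Sigma_*^{-1}$, so (7) gives $q(F_0)\le\psi_0/\tau_s^2$. Using also $\Sigma_*\succeq\eta^2I$, we obtain

$$
F_0^T\Gamma F_0=I,\qquad \lambda F_0^T\Sigma_*F_0\preceq I,\qquad q(F_0)\le s/\lambda,\qquad \eta^2\|F_0\|^2\le4\rho s.\tag{8}
$$

*Step 2: a filter from a finite list.* Apply Lemma 5 with the vectors of Lemma 3, $\omega=q$, $P=\Gamma+\lambda\Sigma_*$, and $r=sH^2$. Its hypotheses hold because $\operatorname{tr}(P^{-1}\Gamma)\le\psi_0/\lambda=r$ and $\lambda\le1$. By (8), the resulting matrix satisfies

$$
F_0^T\tilde\Gamma F_0\succeq(1-\tfrac15-\tfrac1{40})I\succeq\tfrac12I.
$$

Let $F_1$ minimize $q$ over the compact set

$$
\{F\in\mathbb R^{K\times s}:\ F^T\tilde\Gamma F\succeq\tfrac12I,\ \ \eta^2\|F\|^2\le4\rho s\}.
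$$

We fix one minimizer for each pair $(s,\tilde\Gamma)$. Since $F_0$ is feasible, $q(F_1)\le s/\lambda\le b$.

The matrix $\lambda F_1^T\Sigma_*F_1$ has trace at most $s$. Its quadratic form is therefore at most $2\|u\|_2^2$ on a subspace of dimension $t=\lceil s/2\rceil$. Moreover, $\tilde\Gamma\preceq1.1\Gamma+0.1\lambda\Sigma_*$. It follows that $G=F_1^T\Gamma F_1$ has at least $t$ eigenvalues no smaller than $(0.5-0.2)/1.1>1/4$.

*Step 3: equalizing the eigenvalues.* Apply Lemma 5 again, now in $\mathbb R^s$, to $G$ and the vectors $F_1^Ta_i$. Use $P=G+I/4$, $r=s$, and $\omega(u)=b\|u\|_2^2$. This is allowed because $G\preceq bI$. We obtain

$$
0.9\,G-0.05\,I\preceq\tilde G\preceq1.1\,G+0.025\,I.
$$

The $t$ largest eigenvalues of $\tilde G$ exceed $1/6$. Rescaling their eigenvectors gives a matrix $U\in\mathbb R^{s\times t}$, chosen as a function of $\tilde G$, with $U^T\tilde GU=I$ and $\|U\|^2\le6$. For $F=F_1U$,

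$$
\tfrac12I\preceq\tfrac{0.85}{1.1}I\preceq F^T\Gamma F\preceq\tfrac{1.3}{0.9}I\preceq2I.
$$

Thus $x\in\mathcal K_F$ by Lemma 3. Property 2 follows from $\|U\|^2\le6$ and $s\le2t$.

*Step 4: counting.* The filter $F$ is determined by $(s,\tilde\Gamma,\tilde G)$. For each $s$, Lemma 5 bounds the logarithm of the number of outcomes by a constant multiple of

$$
sH^2\log(eNK/\delta)\lesssim sH^2(L+\log m)\le sH^2mL.
$$

Each $t$ arises from at most two values of $s$. ∎

### E. Implications for Observability

**Proof of Theorem 1** Condition (3) says that $M\ge c_1\rho L$. For large enough $c_1$, Lemma 4 applies to every filter of Lemma 6. It fails for at least one of them with probability at most

$$
\sum_{t\ge1}\exp\big(c_4tmH^2L-cMt/\kappa^2\big)\le e^{-c'M/\kappa^2}.
$$

Suppose that it fails for none. Let $\|x\|_\star=1$ and $\|x\|_1\le1/2$, and choose $F\in\mathcal F_t$ with $x\in\mathcal K_F$. Then

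$$
\frac{Mt}{2000^2}\le\sum_{i=1}^M\|F^TX_ix\|_2^2\le\frac{48\rho t}{\eta^2}\|\mathcal O_\Omega x\|_2^2.
$$

For large $c_1$, this forces $\|\mathcal O_\Omega x\|_2\ge\eta$. The theorem follows by homogeneity. ∎

## IV. Case Study: Independent and Identical Sensors in a Diffusion Process

### A. System Model

Take the one-dimensional diffusion of [1], with periodic boundary conditions and $N$ divisible by $8$:

$$
(Ax)_j=0.8\,x_j+0.1\,(x_{j-1}+x_{j+1}),\qquad j\in\mathbb Z_N.
$$

The eigenvalues are $\lambda(\theta)=0.8+0.2\cos\theta$, where $\theta\in[0,2\pi)$ runs over the multiples of $2\pi/N$.

### B. The Sparsity Capacity of Diffusion

**Theorem 3.** For this system, let $\Omega=\{0,\dots,K-1\}$, $0<\eta\le1/2$, $m\ge1$, and $mK\le N/8$. Then

$$
S_\star(m,\eta)\asymp\begin{cases}m&\text{in the independent model},\\ m\min\{K,\log(1/\eta)\}&\text{in the identical model}.\end{cases}
$$

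**Proof** *Lower bounds.* By translation invariance, $\Phi(D_w)$ equals the same matrix $\bar\Gamma$ for every $w$. Since $Z_w\preceq D_w$, equation (2) gives

$$
Z_w^{-1}\succeq mW,\qquad W=\Phi^*\big((\eta^2I+\bar\Gamma)^{-1}\big).
$$

In the independent model, the term for time zero alone gives $W\succeq I/(1+\eta^2)$.

In the identical model, the eigenvalue of $W$ at frequency $\theta$ is

$$
W(\theta)=\max_{f\ne0}\frac{p_f(\lambda(\theta))^2}{\eta^2\|f\|_2^2+\frac1N\sum_{\theta'}p_f(\lambda(\theta'))^2},
$$

where $p_f$ is the polynomial of degree less than $K$ with coefficient vector $f$.

Let $T_k$ be the Chebyshev polynomials. Put $\pi_0=1$ and $\pi_k(\lambda)=\sqrt2\,T_k(5\lambda-4)$, so that $\pi_k(\lambda(\theta))=\sqrt2\cos k\theta$ for $k\ge1$. For $k<K$, these polynomials are orthonormal for the average over $\theta'$. Hence $W(\theta)\le2K$.

The Chebyshev recurrence bounds the $\ell_1$ norm of the coefficients of $\pi_k$ by $\sqrt2\cdot19^k$. Let

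$$
d=\min\{K,\ 1+\lfloor\log_{19}(1/(2\eta))\rfloor\}.
$$

Then $p_f=\sum_{k<d}\alpha_k\pi_k$ has $\eta\|f\|_2\le\|\alpha\|_2$. Using $\cos^2\phi+\cos^22\phi\ge7/16$, we obtain

$$
W(\theta)\ge\frac12\sum_{0\le k<d}\cos^2k\theta\ge\frac14\sum_{0\le k<d/2}(\cos^2k\theta+\cos^22k\theta)\ge\frac d{20}.
$$

Finally, $d\gtrsim\min\{K,\log(1/\eta)\}$.

*Upper bounds.* Define a test vector by

$$
x_j=\frac1N\sum_\theta\varphi(\theta)e^{ij\theta},\qquad \varphi(\theta)=\max\{0,\ 1-\tfrac2\pi|\theta-\pi|\}.
$$

The numbers $(-1)^jx_j$ are samples of a Fejér kernel, so they are nonnegative. Thus $\|x\|_1=\varphi(\pi)=1$. The entry at $j=0$ is $1/4$, so $\|x\|_2\ge1/4$. On the support of $\varphi$ we have $\lambda\le0.8$, so $\|A^kx\|_2\le0.8^k$. With $u\in\Delta$ uniform, (6) gives

$$
S_\star\le32\big(1+m\operatorname{tr}(\Gamma_x\Sigma_u^{-1})\big).\tag{9}
$$

Consider first the independent model. Multiplying (2) by $Z_u$ and taking traces gives

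$$
\operatorname{tr}(I-NZ_u)=m\operatorname{tr}(\Sigma_u^{-1}\Phi(Z_u))\le mK\le N/8.
$$

Let $\Pi$ project onto the modes with $\cos\theta\ge1/\sqrt2$. There are at least $N/4$ of them, and their eigenvalues exceed $0.94$. Since $I-NZ_u\succeq0$, we have $\operatorname{tr}(\Pi Z_u)\ge1/8$. The diagonal entry of $\Sigma_u$ at time $k$ is therefore at least $0.94^{2k}/8$. Consequently,

$$
\operatorname{tr}(\Gamma_x\Sigma_u^{-1})\le8\sum_{k\ge0}(0.8/0.94)^{2k}\lesssim1.
$$

In the identical model, the matrix $Z=I/(2N)$ satisfies $\mathcal R_u(Z)^{-1}\preceq NI+2mW\preceq2NI$. By Lemma 1, $Z_u\succeq Z$. Since $|\varphi|\le1$, we also have $\Gamma_x\preceq\bar\Gamma$. Hence $\Sigma_u\succeq\frac12(\eta^2I+\Gamma_x)$. Jensen's inequality for the concave function $z/(\eta^2+z)$, applied to each diagonal entry, yields

$$
\operatorname{tr}(\Gamma_x\Sigma_u^{-1})\le2\sum_{k<K}\frac{\|A^kx\|_2^2}{\eta^2+\|A^kx\|_2^2}\le2\sum_{k<K}\min\{1,\ 0.64^k/\eta^2\}\lesssim\min\{K,\log(1/\eta)\}.
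$$

Substituting these bounds in (9) completes the proof. ∎

### C. State Recovery in the Two Models

Suppose that $c_5\log^3N\le M\le c_6N/(K\log^2N)$. Corollary 2 then turns Theorem 3 into the following statements, each valid up to powers of $\log N$ with probability at least $0.99$.

With independent matrices, the stably recoverable sparsity is about $M$. It does not grow with $K$ in this range, however small the noise.

With identical matrices, it is about $M\min\{K,\log(1/\eta)\}$. A fixed matrix $C$ allows the data to be combined into $Cp(A)x_0$ for any polynomial $p$ of degree less than $K$, and such combinations separate the modes. Thus identical matrices, which have the weaker concentration bounds in [1], are better for this system by nearly a factor of $K$ when $\eta\le e^{-K}$.

## Appendix

### A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1** Put $\Sigma=\eta^2I+\Phi(Z)$. In both models, $\Phi^*(\Sigma^{-1})=\mathcal A_\Omega^T(\Sigma^{-1}\otimes I_N)\mathcal A_\Omega$. The Woodbury identity gives

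$$
\ell^T\mathcal R_w(Z)\ell=\min_v\Big[(\ell-\mathcal A_\Omega^Tv)^TD_w(\ell-\mathcal A_\Omega^Tv)+\tfrac1m v^T(\Sigma\otimes I_N)v\Big].
$$

The bracket is affine in $(w,Z)$ and nondecreasing in $Z$. So $\mathcal R_w(Z)$ is jointly concave and is nondecreasing in $Z$. Moreover, $0\prec\mathcal R_w(0)\preceq\mathcal R_w(Z)\preceq D_w$. Parts 1 and 2 follow by induction and passage to the limit.

For $Z\succeq0$ and $J\succ0$, the inequality $EZE^T\preceq J$ is equivalent to $Z^{1/2}E^TJ^{-1}EZ^{1/2}\preceq I$. Hence (5) is equivalent to $Z\preceq\mathcal R_w(Z)$. With parts 1 and 3, this justifies the semidefinite program of Section II.

For part 3, consider $\bigcup_w\{x:xx^T\preceq Z_w\}$. This set is convex because $x\mapsto xx^T$ is convex and $w\mapsto Z_w$ is concave. It is symmetric, bounded, and has nonempty interior. Its gauge is $\|\cdot\|_\star$, and its support function is $h$.

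For part 4, equation (2) gives

$$
x^TZ_w^{-1}x=x^TD_w^{-1}x+m\operatorname{tr}(\Gamma_x\Sigma_w^{-1}).
$$

By Cauchy–Schwarz, $x^TD_w^{-1}x\ge\|x\|_1^2$, which proves the lower bound.

For the upper bound, let $x\ne0$ and $w'=\frac12(w+|x|/\|x\|_1)$. Then $x^TD_{w'}^{-1}x\le2\|x\|_1^2$. For each $0<\alpha<1/2$, we can write $w'=\alpha w+(1-\alpha)w''$ with $w''\in\Delta$. Concavity gives $Z_{w'}\succeq\alpha Z_w$, and letting $\alpha\uparrow1/2$ gives $\Sigma_{w'}\succeq\Sigma_w/2$. Evaluate the identity above at $w'$ and take the infimum over $w$. ∎

**Proof of Lemma 2** Let $\mathcal T$ be the convex set of tuples $(R_1,\dots,R_N)$ of symmetric matrices with $\sum_jw_jR_j\succeq Z_w$ for all $w\in\Delta$. Every such tuple has $R_j\succeq0$ and $h(\ell)^2\le\max_j\ell^TR_j\ell$.

Each map $w\mapsto Z_w^{(n)}$ is smooth, concave, and dominates $Z_w$. Its tangent plane at any point of $\Delta$ therefore defines a tuple in $\mathcal T$. Letting $n\to\infty$, we see that the convex set

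$$
\mathcal V=\{(\operatorname{tr}QR_j)_j:\ (R_j)\in\mathcal T\}\subset[0,\infty)^N
$$

satisfies $\inf_{v\in\mathcal V}w^Tv\le\operatorname{tr}(QZ_w)$ for every $w\in\Delta$.

Suppose that $\mathcal V$ misses $(-\infty,\beta]^N$. Separation gives a probability vector $\pi$ with $\pi^Tv\ge\beta$ on $\mathcal V$. Take $w=(1-\alpha)\pi+\alpha u$, with $u$ uniform and $0<\alpha<1$. Then $\operatorname{tr}(QZ_w)\ge(1-\alpha)\beta$. For small $\alpha$, this contradicts the choice of $\beta$. ∎

### B. Proof of Theorem 2

We use the matrix Khintchine inequality [19, Thm. 4.1.1]. It states that a centered Gaussian $d_1\times d_2$ matrix $W$ satisfies

$$
\mathbb E\|W\|\le\sqrt{2\log(d_1+d_2)}\ \max\{\|\mathbb EWW^T\|,\|\mathbb EW^TW\|\}^{1/2}.\tag{10}
$$

Write $Z=Z_w$, $\Sigma=\Sigma_w$, $\gamma=M/m\le1$, and $L'=\log(eMNK)$. Let $Y$ stack the matrices $\Sigma^{-1/2}X_iZ^{1/2}$, and put $J=I_M\otimes\eta^2\Sigma^{-1}$. By (2),

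$$
\mathbb E\,Y^TY\preceq\gamma I,\qquad \mathbb E\,YY^T+J=I.
$$

We first show that $YY^T$ is close to its mean. Let $Y'$ be an independent copy of $Y$. Jensen's inequality and the rotation used in Lemma 4 give

$$
\mathbb E\|YY^T-\mathbb EYY^T\|\le\mathbb E\|YY^T-Y'Y'^T\|\le2\,\mathbb E\|YY'^T\|.
$$

Condition on $Y'$ and put $W=YY'^T$. Then $\|\mathbb E_YW^TW\|\le\gamma\|Y'\|^2$, and $\mathbb E\|Y'\|\lesssim\sqrt{L'}$ by (10).

For the other variance, let $\Pi_j$ project onto the row space of $B_jZ^{1/2}$, with $B_j$ as in Lemma 3. Then

$$
\Phi(Z^{1/2}Y'^TY'Z^{1/2})\preceq\kappa^2\sum_j\|Y'\Pi_j\|^2B_jZB_j^T\preceq\kappa^2\max_j\|Y'\Pi_j\|_F^2\ \Sigma.
$$

Hence $\|\mathbb E_YWW^T\|\le\kappa^2\max_j\|Y'\Pi_j\|_F^2$. Each $\Pi_j$ has rank at most two, so $\mathbb E\|Y'\Pi_j\|_F^2\le2\gamma$. By (G2), $\mathbb E\max_j\|Y'\Pi_j\|_F\lesssim\sqrt{\gamma L'}$. Inequality (10) now gives

$$
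\mathbb E\|YY^T-\mathbb EYY^T\|\lesssim\kappa\sqrt\gamma\,L'.
$$

Put $v=Z^{1/2}\ell$. By (4) and Markov's inequality, with probability at least $1-\nu$ we have both

$$
YY^T+J\succeq\tfrac12I\qquad\text{and}\qquad\|Yv\|_2^2\le\tfrac14\|v\|_2^2.
$$

Note that $D_w^{-1}\preceq Z^{-1}$ and $Y^TJ^{-1}Y=\eta^{-2}Z^{1/2}\mathcal O_\Omega^T\mathcal O_\Omega Z^{1/2}$. On this event, therefore,

$$
\ell^TP_w\ell\ge v^T(I+Y^TJ^{-1}Y)^{-1}v=\|v\|_2^2-v^TY^T(J+YY^T)^{-1}Yv\ge\tfrac12\|v\|_2^2.
$$

Since $\|v\|_2^2=\ell^TZ_w\ell$, the theorem follows. ∎

### C. Proofs of Corollaries 1 and 2

**Proof of Corollary 1** The error $z=\hat x-x_0$ of the decoder (1) has $\|z\|_1\le2$ and $\|\mathcal O_\Omega z\|_2\le2\eta$. Theorem 1 gives $z\in4\mathcal K$, which proves part 1.

For part 2, assume $r>0$. Choose $\ell$ with $|\ell^Tx|\le p(x)$ for all $x$ and $h(\ell)=r$. Choose $w$ with $\ell^TZ_w\ell\ge r^2/2$. The vector $x=P_w\ell/(\ell^TP_w\ell)^{1/2}$ satisfies

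$$
x^TD_w^{-1}x+\eta^{-2}\|\mathcal O_\Omega x\|_2^2=1.
$$

So $\|x\|_1\le1$ and $\|\mathcal O_\Omega x\|_2\le\eta$. On the event of Theorem 2, also $p(x)\ge\ell^Tx\ge r/2$. Both $x$ and $-x$ can produce the data $y=0$ under admissible noise. Every decoder therefore errs by at least $r/2$ on one of them. ∎

**Proof of Corollary 2** Let $z$ be the error of the decoder (1). Splitting $\|\hat x\|_1\le\|x_0\|_1$ over the $S$ largest entries of $x_0$ and the remaining entries gives $\|z\|_1\le2\sqrt S\|z\|_2+2\sigma_S(x_0)$. If $S_\star\ge64S$, Theorem 1 yields

$$
\|z\|_2\le\frac{\|z\|_\star}{8\sqrt S}\le\frac{2\|z\|_1+2\epsilon/\eta}{8\sqrt S}\le\frac12\|z\|_2+\frac{\sigma_S(x_0)+\epsilon/\eta}{2\sqrt S}.
$$

This proves part 1.

An $(S,\eta)$-stable decoder has error at most $2/\sqrt S$ when $\|x_0\|_1\le1$ and $\epsilon=\eta$. Apply part 2 of Corollary 1 with $p=\|\cdot\|_2$, for which $r=S_\star^{-1/2}$. It forces $S\le16S_\star$, which proves part 2. ∎
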